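\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\mU}{\mathsf{U}}
\newcommand{\mV}{\mathsf{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\wt}{wt}

\title{Estimating Lifetime Payment Distributions from Short Observation Windows in Aggregated Insurance Models}
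\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Insurance contracts run for decades, but each policy is often observed for a few years only. We study what such data reveal about reserves and the law of lifetime payments when an age-dependent Markov process with hidden micro states drives the policy. For $n$ policies observed in independent, uniformly placed windows of length $\delta$, the local minimax mean squared error for lifetime functionals has the exact order $\min\{1,1/(n\delta^\kappa)\}$, with an explicit integer $\kappa$. This holds at smooth models that satisfy a positivity condition and a rank condition with age-independent indices. A nonparametric estimator that splices records of different policies attains the rate. For compact analytic parametric families in which every visible state is reached, no rank or identifiability condition is needed: if there are $h\ge1$ more micro states than visible states, the lifetime law can be estimated in total variation with mean squared error $O(1/(n\delta^{4h}))$. The exponent $4h$ is sharp, already for the reserve of a disability annuity.
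\end{abstract}

\section{Introduction}\label{sec:intro}

Multistate models in life and health insurance rarely record everything that drives the benefits. The insurer sees a contractual macro state and the payments made, while the finer health status stays latent. \citet{BC2026} project the payment process of such an aggregated model onto the macro states and estimate the projection under delayed entry and right-censoring. The projection preserves expected payments at every age. In general it preserves neither state-wise reserves nor the distribution of the total liability, because these depend on how distant ages are linked.

In disability insurance, for instance, the reserve for a claimant aged forty depends on recoveries and relapses up to retirement. If the data cover five calendar years, nobody has been followed for that long. Long-term health insurance faces the same problem, since the variance of lifetime costs depends on how long poor health persists. When the visible process is Markov, the estimator of \citet{AJ1978} joins the short pieces. Latent micro states give the visible process a memory, and it is then unclear whether the pieces can be joined, and at what statistical cost.

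This paper determines that cost when the micro level is an age-dependent Markov process. We observe $n$ policies, each in an independent, uniformly placed window that covers a fraction $\delta$ of the contract term. There are three main results.

First, under a local rank condition and with smooth but otherwise unspecified intensities, expectations of lifetime functionals can be estimated with mean squared error $O(1/(n\delta^\kappa))$. The integer $\kappa$ is obtained from the intensities by linear algebra. At every model that also satisfies a positivity condition and whose rank indices do not vary with age, this rate is locally minimax, jointly in $n$ and $\delta$ (Theorems~\ref{th:upper} and~\ref{th:exact}).

Second, the rank condition can be dropped in compact analytic parametric families in which every visible state is reached. Micro states may be redundant or nearly so, and the parameter need not be identifiable. If there are $h\ge1$ more micro states than visible states, the whole lifetime law can be estimated in total variation with mean squared error $O(1/(n\delta^{4h}))$, uniformly over the family. The exponent does not depend on the number of parameters or on the form of the age dependence (Theorem~\ref{th:analytic}).

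Third, the exponent $4h$ is needed for the ordinary reserve of a disability annuity (Theorem~\ref{th:disability}). In that example, mean payments can be estimated from a number of policies that does not depend on $\delta$, whereas the reserve requires a number of order $\delta^{-4h}$.

Aggregate Markov models are developed in \citet{ABF2023} and fitted by the EM algorithm in \citet{AB2024}. Without a Markov assumption, occupation probabilities remain estimable \citep{DS2001}. Landmark estimators of conditional probabilities allow left-truncation \citep{NABM2023}, but need policies that are observed at both ages concerned. That short blocks can determine a hidden Markov law goes back to \citet{Gilbert1959} in the stationary case; see \citet{FR1986} for continuous time and \citet{HS2012} for non-stationary panels. Our first estimator builds on the observable operator representation of \citet{Jaeger2000} and \citet{HKZ2012}, who treat time-homogeneous chains in discrete time. Here both the number of factors and their ill-conditioning grow as the windows shrink, and the task is to quantify this exactly. \citet{DP2019} study an analogous completion problem for covariances of functional data. We know of no earlier minimax rate in the window length for hidden multistate models.

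Unlike \citet{BC2026}, we assume the Markov property at the micro level and use individual records. We allow transition payments, which they leave to future work. Our rank indices are weighted versions of the controllability and observability indices of time-varying linear systems, cf.~\citet{SM1967}. The use of the Noetherian property in Section~\ref{sec:analytic} follows the Bautin ideal method, cf.~\citet{FY1997}, and the triangular rank argument there adapts the classical bound on the length of a word that distinguishes two automata, cf.~\citet{Paz1971}.

Section~\ref{sec:setup} sets up the model. Section~\ref{sec:windows} describes the windows and defines $\kappa$. The splicing estimator is constructed in Section~\ref{sec:estimators}, analysed in Section~\ref{sec:upper}, and shown to be optimal in Section~\ref{sec:lower}. Section~\ref{sec:analytic} treats analytic families, and Section~\ref{sec:example} the disability example.

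\section{Micro-level model and visible records}\label{sec:setup}

We measure age in units of the contract term, so that time runs through $[0,1]$. A policy is governed by a c\`adl\`ag jump process $Z$ on a set $\Z$ of $d$ micro states. This set is partitioned into \emph{classes} $\Z_y$, $y\in\mathcal Y$, of sizes $d_y$, and only the class $Y(t)$ of $Z(t)$ is visible. In the setting of \citet{BC2026}, a class consists of the micro states that share a macro state and a payment function. We call a class \emph{hidden} if $d_y\ge2$, and assume throughout that
\[
h:=d-|\mathcal Y|=\sum_{y}(d_y-1)\ge1 .
\]

There is a finite set $\mathcal E$ of visible \emph{event types}. An event $a\in\mathcal E$ leads from a class $a^-$ to a class $a^+$. The two may coincide, as for a medical bill. The classes and event types are fixed.

A \emph{model} $P$ consists of an initial distribution $\pi$, written as a row vector, and infinitely differentiable $d\times d$ matrix functions $M_0$ and $M_a$, $a\in\mathcal E$. The matrix $M_a$ is nonnegative, vanishes outside $\Z_{a^-}\times\Z_{a^+}$, and holds the intensities of moves that produce the event $a$. Its diagonal need not vanish. The matrix $M_0$ is block diagonal with respect to the classes, and its off-diagonal entries are the intensities of invisible moves. Its diagonal is fixed by
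\[
M\one=0,\qquad M:=M_0+\sum_{a\in\mathcal E}M_a .
\]
Thus $Z$ is Markov with intensity matrix $M$, and past and future are independent given $Z(t)$. Let $T(s,t)$ and $S(s,t)$ be the product integrals of $M$ and $M_0$ over $(s,t]$. We write $p(t)=\pi T(0,t)$ for the law of $Z(t)$, $e_z$ for the unit row vectors, and $I_y$ for the coordinate projection onto $\Z_y$.

The \emph{record} of a policy on $[s,t]$ is $\omega=(y;a_1,t_1;\dots;a_k,t_k)$. It lists the class at time $s$ and the types and times of the $N(\omega)=k$ events in $(s,t]$. Its \emph{pattern} is $(y;a_1,\dots,a_k)$, where $a_1^-=y$ and $a_{i+1}^-=a_i^+$. Its \emph{gaps} are $x=(t_1-s,t_2-t_1,\dots,t-t_k)\in\R^{k+1}$. Put
\begin{equation}\label{eq:density}
\Pi_\omega:=I_yS(s,t_1)M_{a_1}(t_1)S(t_1,t_2)\cdots M_{a_k}(t_k)S(t_k,t),
\qquad f(\omega):=p(s)\Pi_\omega\one .
\end{equation}
Let $\dd\omega$ be counting measure on patterns times Lebesgue measure on ordered event times. Then $(\Pi_\omega)_{zz'}\,\dd\omega$ is the probability of the record together with $Z(t)=z'$, given $Z(s)=z$, and $f$ is the density of the record.

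With $N_a$ counting the events of type $a$, the payment process is
\[
A(t)=\sum_{y}\int_{(0,t]}1_{\{Y(s-)=y\}}\,\dd A_y(s)+\sum_a\int_{(0,t]}b_a(s)\,\dd N_a(s),
\]
for contractual functions $A_y$ of finite variation and bounded $b_a$. Our targets are the expectations $P\Phi$ of functions $\Phi$ of the lifetime record, that is, of the record on $[0,1]$. We use the class
\[
\F:=\{\Phi\text{ measurable}:|\Phi|\le2^N\},
\qquad
\|P-P'\|_\F:=\sup_{\Phi\in\F}|P\Phi-P'\Phi| .
\]
This distance dominates total variation. Up to scaling, $\F$ covers the distribution function and all moments of any present value of $A$. The state-wise reserve $\E[A(1)-A(t)\mid Y(t)=y]$ is a ratio of two such expectations.

Constants $c,C>0$ may change from line to line. They never depend on $n$, $\delta$ or the bandwidth $\tau$ introduced below.

\section{Short observation windows}\label{sec:windows}

The following design describes a portfolio with evenly spread ages that is watched for a calendar period of length $\delta$.

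\begin{assumption}[Short independent windows]\label{ass:window}
Let $\delta\in(0,1]$, and let $\xi$ be uniform on $[0,1+\delta]$ and independent of the policy. One observation consists of $\xi$ and the record on $[L,R]=[\xi-\delta,\xi]\cap[0,1]$. We have $n$ independent observations, with common law $Q_\delta$.
\end{assumption}

Short windows do no harm to means. The statistic $(1+\delta)\delta^{-1}(A(R)-A(L))$ is unbiased for $\E[A(1)]$. If there are only sojourn payments at bounded rates, it is bounded uniformly in $\delta$.

To see what else a window reveals, we expand \eqref{eq:density} in the gaps. A \emph{word} is a pattern into which letters $0$ have been inserted,
\begin{equation}\label{eq:word}
w=(y;\,0^{j_0}a_10^{j_1}\cdots a_k0^{j_k}),\qquad j\in\mathbb N_0^{k+1}.
\end{equation}
It starts in $y$ and ends in $a_k^+$, or in $y$ if $k=0$. We write $y$ for the word without letters, and $wv$ for the concatenation when $w$ ends where $v$ starts. With $|j|=j_0+\dots+j_k$, the \emph{weight} of $w$ is
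\[
\wt(w):=k+2|j| .
\]
Define row vectors $r_w(t)$ and column vectors $q_w(t)$ by
\begin{align*}
r_y&=pI_y, & r_{wa}&=r_wM_a, & r_{w0}&=r_wM_0-r_w',\\
q_y&=I_y\one, & q_{aw}&=M_aq_w, & q_{0w}&=M_0q_w+q_w',
\end{align*}
where primes are derivatives in $t$. The vector $r_w$ is supported on the class where $w$ ends, and $q_w$ on the class where it starts.

\begin{lemma}[Local expansion]\label{lem:taylor}
Let $w$ be as in \eqref{eq:word}, and let $\omega$ be the record on $[s,t]$ with the pattern of $w$ and gaps $x$. Then
\[
\partial_x^j\big[p(s)\Pi_\omega\big]_{x=0}=r_w(t)\quad\text{for fixed }t,
\qquad
\partial_x^j\big[\Pi_\omega\one\big]_{x=0}=q_w(s)\quad\text{for fixed }s .
\]
\end{lemma}
\begin{proof}
For a row vector function $r$, put $(\mathcal S_ur)(t)=r(t-u)S(t-u,t)$. The backward equation gives $\partial_u\mathcal S_ur=\mathcal S_u(rM_0-r')$. We obtain $p(s)\Pi_\omega$ from $r_y$ by applying $\mathcal S_{x_0}$, multiplying by $M_{a_1}$, applying $\mathcal S_{x_1}$, and so on, and finally evaluating at $t$. Each derivative in $x_i$ therefore inserts a letter $0$ in the $i$th gap, and $\mathcal S_0$ is the identity. The second formula follows in the same way from $\partial_u[S(s,s+u)q(s+u)]=S(s,s+u)(M_0q+q')(s+u)$.
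\end{proof}

The \emph{past index} $\alpha_y(t)$ is the least integer $\alpha$ such that the vectors $r_w(t)$, with $w$ ending in $y$ and $\wt(w)\le\alpha$, span $\R^{\Z_y}$. The \emph{future index} $\beta_y(t)$ is defined likewise from the vectors $q_w(t)$ with $w$ starting in $y$. An index is infinite if no such integer exists. Given integers $(\alpha_y,\beta_y)_{y\in\mathcal Y}$, we put
\begin{equation}\label{eq:kappa}
\kappa:=\max_{y,y'\in\mathcal Y}\big(\alpha_y+\beta_{y'}+1+1_{\{y=y'\}}\big).
\end{equation}
The next section explains the weights: the coefficient of $w$ can be extracted from a record of length $\tau$ with variance $O(\tau^{-\wt(w)})$.

\section{Estimators}\label{sec:estimators}

Let $w$ be as in \eqref{eq:word} and $\Sigma_k=\{x\in[0,\infty)^{k+1}:x_0+\dots+x_k\le1\}$. Monomials are linearly independent on $\Sigma_k$, so there is a polynomial $\varphi_w$ with
\[
\int_{\Sigma_k}\varphi_w(x)\frac{x^i}{i!}\,\dd x=1_{\{i=j\}}\qquad\text{for all multi-indices $i$ with }|i|\le|j| .
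\]
For a record $\omega$ with gaps $x$ and a bandwidth $\tau\in(0,1]$, let $\varphi_w^\tau(\omega)$ equal $\tau^{-k-|j|-1}\varphi_w(x/\tau)$ if $\omega$ has the pattern of $w$, and zero otherwise. Writing $\omega_{[s,t]}$ for the record of the policy on $[s,t]$, we define past and future statistics
\[
U_w(t):=\int_0^\tau\varphi_w^\tau(\omega_{[t-u,t]})\,\dd u,
\qquad
V_w(t):=\int_0^\tau\varphi_w^\tau(\omega_{[t,t+u]})\,\dd u,
\]
for $t\ge\tau$ and $t\le1-\tau$, respectively.

\begin{lemma}[Local statistics]\label{lem:stat}
We have
\begin{align*}
\E[U_w(t)e_{Z(t)}]&=r_w(t)+O(\tau), & \E[U_w(t)^2]&\le C\tau^{-\wt(w)},\\
\E[V_w(t)\mid Z(t)=z]&=e_zq_w(t)+O(\tau), & \E[V_w(t)^2\mid Z(t)=z]&\le C\tau^{-\wt(w)}.
\end{align*}
The constants depend on the model only through a bound on the intensities and their first $|j|+1$ derivatives.
\end{lemma}
\begin{proof}
The map from $(u,t_1,\dots,t_k)$ to the gaps preserves volume. With $\phi(x)=p(s)\Pi_\omega$ for fixed $t$, the first expectation therefore equals
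\begin{equation}\label{eq:extract}
\tau^{-|j|}\int_{\Sigma_k}\varphi_w(x)\phi(\tau x)\,\dd x
=\partial^j\phi(0)+O\big(\tau\|\phi\|_{C^{|j|+1}}\big),
\end{equation}
by Taylor's formula. Now apply Lemma~\ref{lem:taylor}. Further, $|U_w(t)|\le C\tau^{-k-|j|}$, and $U_w(t)=0$ unless there are at least $k$ events in $(t-\tau,t]$. This has probability $O(\tau^k)$, so the second moment is $O(\tau^{-k-2|j|})$. The argument for $V_w$ is the same.
\end{proof}

The next assumption defines a nonparametric class of models. Fix integers $\alpha_y,\beta_y\ge0$ and a number $\Lambda\ge1$. Let $\mathcal W^-$ consist of the words that end in some class $y$ and have weight at most $\alpha_y$. Let $\mathcal W^+$ consist of those that start in some $y$ and have weight at most $\beta_y$. Put $m=1+\max_y\lfloor(\alpha_y\vee\beta_y)/2\rfloor$.

\begin{assumption}[Local rank condition]\label{ass:rank}
The intensities and their first $m$ derivatives are bounded by $\Lambda$. For every $t\in[0,1]$, the matrix with rows $r_w(t)$, $w\in\mathcal W^-$, and the matrix with columns $q_w(t)$, $w\in\mathcal W^+$, have $d$th largest singular value at least $1/\Lambda$.
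\end{assumption}

Every model with $\alpha_y(t)\le\alpha_y$ and $\beta_y(t)\le\beta_y$ for all $t$ and $y$ satisfies this for some $\Lambda$, by continuity and compactness. So does a whole neighbourhood of it, where \emph{neighbourhoods} refer to $\pi$ and to the $C^m$-norm of the intensities.

We now construct the estimator. For a constant $K_0$, let $K=\max\{\lceil4/\delta\rceil,K_0\}$, $\tau=1/K$ and $s_l=l\tau$. The $l$th \emph{cell} is $[s_{l-1},s_l]$, $l=1,\dots,K$. Form the column $U(t)=(U_w(t))_{w\in\mathcal W^-}$ and the row $V(t)=(V_w(t))_{w\in\mathcal W^+}$, with the scalar conventions $U(0)=V(1)=1$.

Assign a policy to cell $l$ if $s_{l+1}<\xi\le s_{l+2}$. Its window then contains $[s_{l-2},s_{l+1}]\cap[0,1]$. Put $n_0=\lfloor n/(8K)\rfloor$. If $n_0=0$, or if some cell receives fewer than $2n_0$ policies, the estimate is zero. Otherwise let $\mathcal G_l$ be the first $n_0$ policies of cell $l$ and $\mathcal G_l'$ the next $n_0$. Define
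\begin{align*}
\mathbb G_l(\cdot)&:=\frac1{n_0}\sum_{i\in\mathcal G_l}U^i(s_{l-1})V^i(s_l)\,1_{\{\omega^i_{[s_{l-1},s_l]}\in\,\cdot\,\}}, &&1\le l\le K,\\
\mathbb H_l&:=\frac1{n_0}\sum_{i\in\mathcal G_l'}U^i(s_l)V^i(s_l), &&1\le l<K.
\end{align*}
Let $\Gamma(H)$ be the Moore--Penrose inverse of $H$ after the singular values not exceeding $\eta:=1/(8\Lambda^2)$ have been set to zero. The \emph{splicing estimator} is
\begin{equation}\label{eq:splice}
\widehat P\Phi:=\int\Phi(\omega_1\cdots\omega_K)\,
\mathbb G_1(\dd\omega_1)\Gamma(\mathbb H_1)\mathbb G_2(\dd\omega_2)\cdots\Gamma(\mathbb H_{K-1})\mathbb G_K(\dd\omega_K).
\end{equation}
Here $\omega_1\cdots\omega_K$ is the concatenated record, and $\Phi$ is set to zero if adjacent classes do not match. Thus \eqref{eq:splice} is a signed weighted sum over artificial lives, each assembled from $K$ different policies. No micro-level intensity is estimated.

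\section{Risk of the splicing estimator}\label{sec:upper}

\begin{theorem}[Upper bound]\label{th:upper}
Fix $(\alpha_y,\beta_y)_y$ and $\Lambda$, and let $\kappa$ be given by \eqref{eq:kappa}. There are $K_0$ and $C$ such that, under Assumptions~\ref{ass:window} and~\ref{ass:rank},
\[
\E\big[(\widehat P\Phi-P\Phi)^2\big]\le\frac{C}{n\delta^\kappa}
\]
for all $\delta\in(0,1]$, all $n\ge\delta^{-\kappa}$ and all $\Phi\in\F$, uniformly in the model.
\end{theorem}

We first analyse a single cell. We condition on the windows and suppose that all groups are filled. The selected policies are then independent with law $P$. Put $\sigma^2=\tau^{2-\kappa}/n_0$, $\widetilde\Pi_\omega=2^{N(\omega)}\Pi_\omega$ and
\[
\mathbb D_l(\dd\omega):=2^{N(\omega)}\mathbb G_l(\dd\omega)\Gamma(\mathbb H_l),
\qquad \overline\Gamma_l:=\E[\Gamma(\mathbb H_l)],
\]
with $\Gamma(\mathbb H_K):=1$. Let $\mU_l=\E[U(s_l)e_{Z(s_l)}]$, and let $\mV_l$ have the rows $\E[V(s_l)\mid Z(s_l)=z]$. In particular, $\mU_0=\pi$ and $\mV_K=\one$.

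\begin{proposition}[Error in one cell]\label{prop:cell}
If $K_0$ is large enough, then $\mU_l,\mV_l,\overline\Gamma_l$ are bounded by $C$, and the following holds.
\begin{enumerate}[label=(\alph*)]
\item The mean of $\mathbb D_l$ is $D_l(\dd\omega)=\mU_{l-1}\widetilde\Pi_\omega\mV_l\overline\Gamma_l\,\dd\omega$. For $1\le l<K$, we have $\mV_l\overline\Gamma_l\mU_l=I+\Delta_l$ with $\|\Delta_l\|\le C\sigma^2$.
\item There is a measure $\mu_l$ of total mass at most $C$ such that, for all bounded measurable $g$,
\[
\E\Big\|\int g\,\dd(\mathbb D_l-D_l)\Big\|^2\le\sigma^2\int g^2\,\dd\mu_l .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Boundedness follows from Lemma~\ref{lem:stat} and $\|\Gamma\|\le1/\eta$. By the Markov property, $\mathbb G_l$ and $\mathbb H_l$ have the means
\[
G_l(\dd\omega)=\mU_{l-1}\Pi_\omega\mV_l\,\dd\omega,\qquad H_l=\mU_l\mV_l .
\]
Since they are independent, this gives the formula for $D_l$.

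The statistic $U_w(t)$ vanishes unless $w$ ends in $Y(t)$, and $V_w(t)$ vanishes unless $w$ starts there. Lemma~\ref{lem:stat} thus gives
\[
\E\big[|U(t)|^21_{\{Y(t)=y\}}\big]\le C\tau^{-\alpha_y},
\qquad
\E\big[|V(t)|^2\mid Z(t)=z\big]\le C\tau^{-\beta_y}\quad(z\in\Z_y).
\]
Given the past, the number $N_l$ of events in cell $l$ is dominated by a Poisson variable with mean $C\tau$. Hence the conditional mean of $4^{N_l}$ is $O(1)$, and that of $4^{N_l}1_{\{N_l\ge1\}}$ is $O(\tau)$. A change of class requires an event. Conditioning at $s_l$ and then at $s_{l-1}$, we obtain from \eqref{eq:kappa} that
\begin{equation}\label{eq:second}
\E\big[|U(s_l)|^2|V(s_l)|^2\big]\le C\tau^{2-\kappa},
\qquad
\E\big[4^{N_l}|U(s_{l-1})|^2|V(s_l)|^2\big]\le C\tau^{2-\kappa}.
\end{equation}
In particular, $\E\|\mathbb H_l-H_l\|^2\le C\sigma^2$.

For large $K_0$ and $1\le l<K$, Lemma~\ref{lem:stat} shows that the $d$th singular values of $\mU_l$ and $\mV_l$ are at least $1/(2\Lambda)$. The singular values of $H_l$ then lie in $\{0\}\cup[2\eta,C]$. So $\Gamma(H_l)=\mV_l^+\mU_l^+$, where $+$ denotes the Moore--Penrose inverse, and
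\[
\mV_l\Gamma(H_l)\mU_l=I .
\]
We have $\Gamma(H)=\psi(H^\top H)H^\top$ with $\psi(u)=u^{-1}1_{\{u>\eta^2\}}$. By the holomorphic functional calculus, $\Gamma$ is smooth wherever no singular value equals $\eta$. Its first two derivatives are therefore bounded within spectral distance $\eta/2$ of $H_l$, uniformly by compactness. As $\Gamma$ is bounded everywhere, it follows for \emph{all} matrices $\Delta$ that
\[
\|\Gamma(H_l+\Delta)-\Gamma(H_l)\|\le C\|\Delta\|,\qquad
\|\Gamma(H_l+\Delta)-\Gamma(H_l)-\Gamma'(H_l)\Delta\|\le C\|\Delta\|^2 .
\]
Take $\Delta=\mathbb H_l-H_l$, which is centred. Then $\|\overline\Gamma_l-\Gamma(H_l)\|\le C\sigma^2$, which proves (a), and $\E\|\Gamma(\mathbb H_l)-\overline\Gamma_l\|^2\le C\sigma^2$.

For (b), write
\[
\mathbb D_l-D_l=2^N(\mathbb G_l-G_l)\Gamma(\mathbb H_l)+2^NG_l\big(\Gamma(\mathbb H_l)-\overline\Gamma_l\big).
\]
Integrated against $g$, the two terms have second moments at most
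\[
\frac C{n_0}\E\big[g(\omega_{[s_{l-1},s_l]})^2\,4^{N_l}|U(s_{l-1})|^2|V(s_l)|^2\big]
\quad\text{and}\quad
C\sigma^2\int g(\omega)^2\|\widetilde\Pi_\omega\|\,\dd\omega .
\]
The second bound uses the Cauchy--Schwarz inequality and $\int\|\widetilde\Pi_\omega\|\,\dd\omega\le C$. By \eqref{eq:second}, the sum has the required form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We have $|P\Phi|\le\E[2^N]\le C$, $K\le C/\delta$ and $\kappa\ge2$. If $n_0=0$, then $n\delta^\kappa\le C$ and the claim is trivial. Otherwise, the number of policies in a cell is binomial with mean at least $n/(2K)\ge4n_0$. By Chebyshev's inequality, some cell is left unfilled with probability at most $8K^2/n\le C/(n\delta^\kappa)$. We may therefore suppose that all groups are filled. Note that
\begin{equation}\label{eq:Ksigma}
K\sigma^2\le\frac{C}{n\delta^\kappa}\le C .
\end{equation}
With $\Psi=2^{-N}\Phi$, we have $|\Psi|\le1$ and $\widehat P\Phi=\int\Psi\,\mathbb D_1(\dd\omega_1)\cdots\mathbb D_K(\dd\omega_K)$. The factors are independent.

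\emph{Products of means.} Define the norm of a matrix-valued measure as the largest row sum of the total variations of its entries. This norm is submultiplicative for products over different cells, and $\widetilde\Pi_\omega\,\dd\omega$ has norm at most $e^{C\tau}$ on each cell. By Proposition~\ref{prop:cell}(a), the product $D_l\cdots D_{l'}$ over consecutive cells has the density
\[
\mU_{l-1}\widetilde\Pi_{\omega_l}(I+\Delta_l)\widetilde\Pi_{\omega_{l+1}}\cdots(I+\Delta_{l'-1})\widetilde\Pi_{\omega_{l'}}\mV_{l'}\overline\Gamma_{l'} .
\]
Its norm is at most $Ce^{CK\tau}(1+C\sigma^2)^K\le C$, however many cells it contains.

\emph{Bias.} Take $l=1$ and $l'=K$. If all $\Delta_l$ are replaced by zero, integrating $\Psi$ against this density gives exactly $P\Phi$. Expanding the product and using \eqref{eq:Ksigma}, we get
\[
\big|\E[\widehat P\Phi]-P\Phi\big|\le C\big((1+C\sigma^2)^K-1\big)\le CK\sigma^2 .
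\]

\emph{Variance.} We use the Hoeffding decomposition $\widehat P\Phi=\sum_{\mathcal A\subset\{1,\dots,K\}}X_{\mathcal A}$. In $X_{\mathcal A}$, the $l$th factor is $\mathbb D_l-D_l$ for $l\in\mathcal A$ and $D_l$ otherwise. These terms are orthogonal, and $X_\emptyset$ is the mean.

Let $|\mathcal A|=i\ge1$. The cells outside $\mathcal A$ form at most $i+1$ runs, and the product over each run has norm at most $C$. Integrate these out. Then $X_{\mathcal A}$ becomes a sum of at most $C^i$ terms $\int g\,\dd\bigotimes_{l\in\mathcal A}\Xi_l$, where $\Xi_l$ is an entry of $\mathbb D_l-D_l$ and $g$ is deterministic with $|g|\le C^{i+1}$. Apply Proposition~\ref{prop:cell}(b) to one factor at a time, conditionally on the others. This gives
\[
\E\Big[\Big(\int g\,\dd\bigotimes_{l\in\mathcal A}\Xi_l\Big)^2\Big]\le\sigma^{2i}\int g^2\,\dd\bigotimes_{l\in\mathcal A}\mu_l .
\]
Hence $\E[X_{\mathcal A}^2]\le(C\sigma^2)^i$, and the variance is at most $(1+C\sigma^2)^K-1\le CK\sigma^2$. Together with the bias bound and \eqref{eq:Ksigma}, this proves the theorem.
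\end{proof}

\section{Exact minimax rate}\label{sec:lower}

For a set $\mathcal P$ of models, the minimax risk is
\[
\mathcal R_{n,\delta}(\mathcal P):=\sup_{\Phi\in\F}\ \inf_{\widehat\psi}\ \sup_{P\in\mathcal P}\E\big[(\widehat\psi-P\Phi)^2\big],
\]
where $\widehat\psi$ ranges over all estimators based on the $n$ observations. A lower bound needs room to perturb the model, which the following assumption provides.

\begin{assumption}[Positivity]\label{ass:pos}
The following quantities are strictly positive on $[0,1]$:
\begin{enumerate}[label=(\roman*)]
\item the class probabilities $pI_y\one$;
\item the event intensities $e_zM_a\one$, for $a\in\mathcal E$ and $z\in\Z_{a^-}$;
\item the off-diagonal entries of $M_0$ within each class;
\item for any two distinct hidden classes $y,y'$, all entries in $\Z_y\times\Z_{y'}$ of some $M_a$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Exact local minimax rate]\label{th:exact}
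Let $P$ satisfy Assumption~\ref{ass:pos} and have finite indices $\alpha_y(t)=\alpha_y$ and $\beta_y(t)=\beta_y$ that do not depend on $t$. Let $\kappa$ be given by \eqref{eq:kappa}. Under Assumption~\ref{ass:window}, for every sufficiently small neighbourhood $\mathcal P$ of $P$ there are $c,C>0$ such that
\[
c\min\Big\{1,\frac1{n\delta^\kappa}\Big\}\le\mathcal R_{n,\delta}(\mathcal P)\le C\min\Big\{1,\frac1{n\delta^\kappa}\Big\}
\qquad\text{for all }n\ge1,\ \delta\in(0,1].
\]
The lower bound holds for one bounded $\Phi$ that depends on neither $n$ nor $\delta$.
\end{theorem}

The least favourable perturbation has rank one. It connects a direction that the recent past can hardly detect with one that the near future can hardly detect.

\begin{proposition}[Nearly invisible perturbations]\label{prop:perturb}
Let $P$ satisfy Assumption~\ref{ass:pos}, let $y,y'$ be hidden classes, and let $\alpha,\beta\ge1$ be integers. Let $\zeta(t)$ be a smooth column supported on $\Z_y$ and $\nu(t)$ a smooth row supported on $\Z_{y'}$, such that
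\begin{equation}\label{eq:annih}
r_w\zeta\equiv0\quad\text{if }\wt(w)<\alpha,
\qquad
\nu q_w\equiv0\quad\text{if }\wt(w)<\beta .
\end{equation}
Define $P^\eps$ by adding $\eps\zeta\nu$ to $M_0$ if $y=y'$, and otherwise to the matrix $M_a$ from Assumption~\ref{ass:pos}(iv). For small $|\eps|$, this is a model with the same $p$ as $P$, and
\[
d_H(Q^\eps_\delta,Q_\delta)^2\le C\eps^2\delta^{\kappa'}\quad\text{for all }\delta\in(0,1],
\qquad \kappa':=\alpha+\beta+1+1_{\{y=y'\}} .
\]
Here $d_H(Q,Q')^2=\int(\sqrt{\dd Q}-\sqrt{\dd Q'})^2$.
\end{proposition}
\begin{proof}
The words without letters give $\nu\one=0$ and $p\zeta=0$. So row sums are unchanged, and $p$ still solves the forward equation. The perturbed intensities remain positive for small $|\eps|$.

Fix a record $\omega$ with $k$ events on $[s,t]$, where $t-s\le\delta$. Let $\Pi_{u,u'}$ be the matrix \eqref{eq:density} for the part of $\omega$ strictly between $u$ and $u'$, and put
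\[
\phi^-(u)=p(s)\Pi_{s,u}\zeta(u),\qquad \phi^+(u)=\nu(u)\Pi_{u,t}\one .
\]
Suppose that there are $k^-$ events before $u$. By Lemma~\ref{lem:taylor} and \eqref{eq:annih}, the Taylor coefficients of $\phi^-(u)$ in the gaps vanish whenever $k^-+2|j|<\alpha$. The same reasoning applies to $\phi^+(u')$ with $k^+$ events after $u'$. Hence
\begin{equation}\label{eq:flat}
|\phi^-(u)|\le C^{k^-+1}\delta^{(\alpha-k^-)/2},\qquad
|\phi^+(u')|\le C^{k^++1}\delta^{(\beta-k^+)/2}.
\end{equation}
For $k^-\ge\alpha$ or $k^+\ge\beta$, the respective bound is immediate from $\delta\le1$.

If $y=y'$, two applications of Duhamel's formula give
\begin{align*}
f^\eps(\omega)-f(\omega)&=\eps\int_s^t\phi^-(u)\phi^+(u)\,\dd u\\
&\quad+\eps^2\iint_{s<u<u'<t}\phi^-(u)\,\nu(u)\Pi^\eps_{u,u'}\zeta(u')\,\phi^+(u')\,\dd u\,\dd u' .
\end{align*}
Here $k^-+k^+\le k$, and integration contributes a factor of at most $\delta$. If $y\ne y'$, expand the product \eqref{eq:density} according to its first and last perturbed factor. This gives the same formula with sums over the times of $a$-events in place of integrals, and now $k^-+k^+\le k-1$. In both cases, \eqref{eq:flat} yields
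\[
|f^\eps(\omega)-f(\omega)|\le C^{k+1}|\eps|\,\delta^{(\kappa'-k)/2}.
\]
By (i), (ii) and $S(u,u')\one\ge c\one$, we have $f(\omega)\ge c^{k+1}$. The records with $k$ events have measure at most $C^{k+1}\delta^k/k!$. Therefore
\[
\int\frac{(f^\eps-f)^2}{f}\,\dd\omega\le\sum_{k\ge0}\frac{C^{k+1}\delta^k}{k!}\,\eps^2\delta^{\kappa'-k}\le C\eps^2\delta^{\kappa'} .
\]
The left-hand side dominates the squared Hellinger distance on this window. Averaging over $\xi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
The upper bound follows from Theorem~\ref{th:upper}, using the estimate zero when $n\delta^\kappa<1$.

A class with one state has both indices zero, by Assumption~\ref{ass:pos}(i). A hidden class has both indices at least one. So the maximum in \eqref{eq:kappa} is attained at hidden classes $y,y'$.

The vectors $r_w(t)$ with $w$ ending in $y$ and $\wt(w)<\alpha_y$ never span $\R^{\Z_y}$. Their rank is maximal, and thus constant, on some open interval. On a subinterval they are therefore annihilated by a smooth nonvanishing column $\zeta_0$ supported on $\Z_y$. On a further subinterval we find, in the same way, a smooth nonvanishing row $\nu_0$ supported on $\Z_{y'}$ that annihilates all $q_w$ with $\wt(w)<\beta_{y'}$. Choose points $t_-<t_*<t_+$ of $(0,1)$ in that subinterval. Let $\chi\not\equiv0$ be smooth with support in $(t_-,t_+)$, and put $\zeta=\chi\zeta_0$ and $\nu=\chi\nu_0$. Proposition~\ref{prop:perturb} applies with $\kappa'=\kappa$.

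It remains to find a functional that moves. By Lemma~\ref{lem:stat}, we can fix a bandwidth such that $\mU=\E[U(t_-)e_{Z(t_-)}]$ and $\mV=(\E[V(t_+)\mid Z(t_+)=z])_z$ have rank $d$. Neither matrix depends on $\eps$, and
\begin{gather*}
\E^\eps[U(t_-)V(t_+)]=\mU\,T^\eps(t_-,t_+)\mV,\\
\partial_\eps T^\eps(t_-,t_+)\big|_{\eps=0}=\int\chi(t)^2\,T(t_-,t)\zeta_0(t)\nu_0(t)T(t,t_+)\,\dd t .
\end{gather*}
Transition matrices are invertible, so the last integral is nonzero if $\chi$ is supported close enough to $t_*$. Some entry of the bounded matrix $U(t_-)V(t_+)$, suitably scaled, is then a function $\Phi\in\F$ with $|P^\eps\Phi-P\Phi|\ge c|\eps|$ for small $|\eps|$.

Take $\eps=c_0\min\{1,(n\delta^\kappa)^{-1/2}\}$ with $c_0$ small. Then $P^\eps\in\mathcal P$ and $n\,d_H(Q_\delta^\eps,Q_\delta)^2\le1/4$. Lemma~\ref{lem:lecam} gives the lower bound.
\end{proof}

\section{Analytic families without rank conditions}\label{sec:analytic}

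Fitted aggregate models often contain more micro states than the data can separate, and Assumption~\ref{ass:rank} then fails or holds with a poor constant. Without any substitute for it, the lifetime law is not identifiable, see Remark~\ref{rem:counter}. We now show that analytic parametrisation is a substitute. This covers log-linear intensities and multinomial-logit entry probabilities, which \citet{BC2026} use for the disabled block of their numerical example.

\begin{assumption}[Analytic family]\label{ass:analytic}
The models $P^\theta$ are indexed by a compact subset $\Theta$ of a Euclidean space. The entries of $\pi^\theta$, $M_0^\theta(t)$ and $M_a^\theta(t)$ extend holomorphically in $(\theta,t)$ to a complex neighbourhood of $\Theta\times[0,1]$. In each model, each class has positive probability at some age.
\end{assumption}

\begin{theorem}[Universal exponent]\label{th:analytic}
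Under Assumptions~\ref{ass:window} and~\ref{ass:analytic}, there is a constant $C$, depending on the family, such that for all $\delta\in(0,1]$ and $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:inverse}
\|P^\theta-P^{\theta'}\|_\F\le C\delta^{-2h}\,d_H(Q^\theta_\delta,Q_\delta^{\theta'}).
\end{equation}
Moreover, for all $n$ and $\delta$ there is a moment estimator $\widehat\theta$ with
\begin{equation}\label{eq:analyticrate}
\sup_{\theta\in\Theta}\E^\theta\big[\|P^{\widehat\theta}-P^\theta\|_\F^2\big]\le\frac C{n\delta^{4h}} .
\end{equation}
\end{theorem}

To prepare the proof, we embed the family in a Hilbert space. Choose a complex neighbourhood $O$ of $\Theta$ and a bounded convex open set $\Omega\subset\mathbb C$ containing $[0,1]$, such that all entries are holomorphic and bounded on $O\times\Omega$. The Peano series along line segments extends $S^\theta$ and $T^\theta$ to bounded holomorphic functions on $O\times\Omega^2$. For a pattern $\mathsf a$ with $k$ events, \eqref{eq:density} thus defines a holomorphic function $f^\theta_{\mathsf a}(s,t_1,\dots,t_k,t)$ on $O\times\Omega^{k+2}$, bounded by $C^{k+1}$.

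Let $\Hil$ be the Hilbert space of families $g=(g_{\mathsf a})$ of holomorphic functions with
\[
\|g\|^2:=\sum_{k\ge0}\frac1{k!}\sum_{\mathsf a\text{ with $k$ events}}\int_{\Omega^{k+2}}|g_{\mathsf a}|^2<\infty .
\]
Then $f^\theta\in\Hil$. For every $g\in\Hil$, the map $\theta\mapsto\langle f^\theta,g\rangle$ is holomorphic, being a uniformly convergent series of holomorphic functions. The mean value inequality gives $|g_{\mathsf a}|\le C^{k+1}\sqrt{k!}\,\|g\|$ on $[0,1]^{k+2}$. Lifetime records with $k$ events have measure at most $C^{k+1}/k!$, so
\begin{equation}\label{eq:dominate}
\|P^\theta-P^{\theta'}\|_\F\le C\|f^\theta-f^{\theta'}\| .
\end{equation}

For a word $w$ as in \eqref{eq:word} with pattern $\mathsf a$, write $g_{\mathsf a}$ as a function of the end point $t$ and the gaps $x$, and put
\[
c_w[g](t):=\partial_x^jg_{\mathsf a}\big|_{x=0}.
\]
This function is holomorphic in $t$. By Cauchy's estimates, its values and derivatives on $[0,1]$ are bounded linear functionals of $g$, uniformly in $t$. If all $c_w[g]$ vanish identically, then $g=0$. By Lemma~\ref{lem:taylor}, $c_w[f^\theta]=r_w^\theta\one$.

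We call $g\in\Hil$ a \emph{limit direction} if it is the weak limit of a sequence
\begin{equation}\label{eq:secant}
(f^{\theta_i}-f^{\theta_i'})/\rho_i,\qquad \rho_i:=\|f^{\theta_i}-f^{\theta_i'}\|>0,\quad\theta_i,\theta_i'\in\Theta .
\end{equation}
The key fact is that every limit direction is visible at low weight, however degenerate the limiting models are.

\begin{proposition}[Light witnesses]\label{prop:witness}
For every limit direction $g$, there is a word $w$ with $\wt(w)\le4h$ and $c_w[g]\not\equiv0$.
\end{proposition}
\begin{proof}
Pass to a subsequence with $(\theta_i,\theta_i')\to(\theta,\theta')$. Lemma~\ref{lem:noether}, applied to $F(\theta,\theta')=f^\theta-f^{\theta'}$, shows that $g\ne0$. Let $w$ be a word of least weight with $c_w[g]\not\equiv0$, and let $J$ be its number of letters. If $J\le1$, then $\wt(w)\le2$ and we are done. Suppose that $J\ge2$.

\emph{The first and last letters of $w$ are events.} In any model, write $c_v=r_v\one$. From $M\one=0$ and $p'=pM$, respectively, we obtain
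\[
c_{v0}=-c_v'-\sum_ac_{va},\qquad c_{0v}=-\sum_ac_{av},
\]
with sums over those $a$ for which the words are defined. These linear relations pass to $g$. Their right-hand sides involve only lighter words, so $w$ neither ends nor begins with $0$. Hence $\wt(w)\le2J-2$, and it remains to show that $J-1\le2h$.

\emph{A product formula.} The recursions give $r_uq_{av}=r_{ua}q_v$ and $r_uq_{0v}=r_{u0}q_v+(r_uq_v)'$. By induction on the length of $v$, whenever $uv$ is defined,
\begin{equation}\label{eq:product}
r_uq_v=c_{uv}+\Big(\text{a linear combination of derivatives of the $c_{\tilde w}$ with }\wt(\tilde w)<\wt(uv)\Big).
\end{equation}
The coefficients do not depend on the model.

\emph{Counting the cuts.} For $1\le l\le J-1$, write $w=u_lv_l$, where $u_l$ has $l$ letters. Fix a class $y$, and let $\mathcal L_y$ be the set of those $l$ for which $u_l$ ends in $y$. Choose $t\in[0,1]$ such that $c_w[g](t)\ne0$ and class $y$ has positive probability at $t$ under both $\theta$ and $\theta'$. This is possible because each of the three analytic functions involved has only finitely many zeros. For a model near $P^\theta$ or $P^{\theta'}$, consider at time $t$ the matrix
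\[
B_{ll'}:=r_{u_l}q_{v_{l'}}-\frac{(r_{u_l}q_y)(r_yq_{v_{l'}})}{r_yq_y},\qquad l,l'\in\mathcal L_y .
\]
It factors through the projection $I_y-q_yr_y/(r_yq_y)$, which has rank $d_y-1$. Hence $(B^{\theta_i}-B^{\theta_i'})/\rho_i$ has rank at most $2d_y-2$.

By \eqref{eq:product} and the minimality of $w$, the normalised differences of $r_{u_l}q_y$, $r_yq_{v_{l'}}$ and $r_yq_y$ tend to zero. These quantities are bounded, and $r_yq_y$ stays away from zero. So the normalised difference of the fraction tends to zero as well. Again by \eqref{eq:product}, the normalised difference of $r_{u_l}q_{v_{l'}}$ converges. The limit is $c_w[g](t)$ if $l=l'$. It is zero if $l<l'$, because $u_lv_{l'}$ is then lighter than $w$.

Thus $(B^{\theta_i}-B^{\theta_i'})/\rho_i$ converges to an invertible triangular matrix. It follows that $|\mathcal L_y|\le2d_y-2$. Summing over $y$ gives $J-1\le2h$.
\end{proof}

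\begin{proof}[Proof of Theorem~\ref{th:analytic}]
Put $\lambda_{w,l}(g)=\int_{1/2}^1t^lc_w[g](t)\,\dd t$. We claim that for some integer $l_0$,
\begin{equation}\label{eq:finite}
\|f^\theta-f^{\theta'}\|\le l_0\max_{\wt(w)\le4h,\ 0\le l\le l_0}\big|\lambda_{w,l}(f^\theta-f^{\theta'})\big|
\qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
Otherwise, take a violating pair for each $l_0$ and extract a weakly convergent subsequence of \eqref{eq:secant}. The limit direction $g$ satisfies $\lambda_{w,l}(g)=0$ for all $l$ and all $w$ of weight at most $4h$. For these words, $c_w[g]$ vanishes on $[1/2,1]$ and hence everywhere. This contradicts Proposition~\ref{prop:witness}.

Let $\tau=\min\{\delta,\tau_0\}$, where $\tau_0\le1/2$ is a constant. The vector $W$ with entries
\[
W_{w,l}:=(1+\delta)1_{\{1/2\le\xi\le1\}}\,\xi^l\,U_w(\xi),\qquad \wt(w)\le4h,\ 0\le l\le l_0,
\]
is a function of one observation. Let $\mu(\theta)=\E^\theta[W]$. Apply \eqref{eq:extract} to the components of $f^\theta-f^{\theta'}$, and bound the remainder by Cauchy's estimates. This gives
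\[
\big|\mu_{w,l}(\theta)-\mu_{w,l}(\theta')-\lambda_{w,l}(f^\theta-f^{\theta'})\big|\le C\tau\|f^\theta-f^{\theta'}\| .
\]
For small $\tau_0$, the right-hand side can be absorbed in \eqref{eq:finite}. With \eqref{eq:dominate} and Lemma~\ref{lem:stat}, we obtain
\begin{equation}\label{eq:moments}
\|P^\theta-P^{\theta'}\|_\F\le C|\mu(\theta)-\mu(\theta')|,
\qquad
\sup_{\theta\in\Theta}\E^\theta[|W|^2]\le C\delta^{-4h}.
\end{equation}
The Cauchy--Schwarz inequality gives
\[
|\mu(\theta)-\mu(\theta')|^2\le2\big(\E^\theta[|W|^2]+\E^{\theta'}[|W|^2]\big)\,d_H(Q_\delta^\theta,Q_\delta^{\theta'})^2,
\]
which proves \eqref{eq:inverse}.

Finally, let $\overline W$ be the sample mean of $W$. Since $\mu$ is continuous and $\Theta$ is compact, there is a measurable minimiser $\widehat\theta$ of $|\overline W-\mu(\cdot)|$. It satisfies $|\mu(\widehat\theta)-\mu(\theta)|\le2|\overline W-\mu(\theta)|$, so \eqref{eq:analyticrate} follows from \eqref{eq:moments}.
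\end{proof}

\begin{remark}[Scope]
The constants $C$, $l_0$ and $\tau_0$ come from a compactness argument and are not explicit. Inequality \eqref{eq:inverse} does not refer to the moment estimator. It converts the Hellinger error on the windows of any fit within the family, such as maximum likelihood, into an error bound for the lifetime law.
\end{remark}

\section{Example: disability insurance}\label{sec:example}

Let class $1$ (active) consist of one state $*$, and class $2$ (disabled) of the micro states $z=1,\dots,h+1$. The two event types are disablement $a$ and recovery. An annuity is paid at unit rate during disability. The reserve of a policyholder who is disabled at time zero is
\[
\mathcal V(P):=\E\Big[\int_0^11_{\{Y(t)=2\}}\,\dd t\,\Big|\,Y(0)=2\Big].
\]

\begin{theorem}[Sharpness for the disability reserve]\label{th:disability}
For every $h\ge1$, there is a one-parameter family $(P^\eps)_{|\eps|\le\eps_0}$ of such models that satisfies Assumption~\ref{ass:analytic} and for which, under Assumption~\ref{ass:window},
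\[
c\min\Big\{1,\frac1{n\delta^{4h}}\Big\}
\le\inf_{\widehat\psi}\sup_{|\eps|\le\eps_0}\E^\eps\big[(\widehat\psi-\mathcal V(P^\eps))^2\big]
\le C\min\Big\{1,\frac1{n\delta^{4h}}\Big\}
\]
for all $n\ge1$ and $\delta\in(0,1]$. All members have the same occupation probabilities, and hence the same mean payments.
\end{theorem}
\begin{proof}
Let the moves $*\to z$ and $z\to*$ have intensity $z$, and let all moves within class $2$ have intensity one. Then $M$ is symmetric, and we take $\pi$ uniform, which is stationary. Assumption~\ref{ass:pos} holds.

Identify vectors on $\Z_2$ with polynomials in $z$ of degree at most $h$. The disabled block of $M_0$ is
\[
\one\one^\top-(h+1)I-\operatorname{diag}(1,\dots,h+1).
\]
It raises every degree below $h$ by exactly one. A word that ends in class $2$ has one of two forms. The word $(2;0^j)$ has weight $2j$, and its vector $r_w$ has degree at most $j$. A word ending in $a0^j$ has weight at least $2j+1$, and its vector has degree at most $j+1$, with equality in both places for $(1;a0^j)$ when $j<h$. So words of weight below $2h-1$ give degrees below $h$, and those of weight at most $2h-1$ give all degrees. The same holds for the $q_w$, by symmetry. Thus
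\[
\alpha_2=\beta_2=2h-1,\qquad\kappa=4h .
\]

Let $\zeta_0\ne0$ be supported on $\Z_2$ and orthogonal to all polynomials of degree below $h$. Since $\one^\top e^{tM}\zeta_0=\one^\top\zeta_0=0$, we have
\[
g(t):=\one^\top I_2e^{tM}\zeta_0=-e_*e^{tM}\zeta_0 .
\]
By induction, the restriction of $e_*M^j$ to $\Z_2$ has degree exactly $j$ for $1\le j\le h$. Hence $g^{(h)}(0)\ne0$, and
\[
\chi(t):=g(t)\int_0^{1-t}g(u)\,\dd u
\]
is a nonzero entire function. Apply Proposition~\ref{prop:perturb} with $y=y'=2$, $\zeta=\chi\zeta_0$, $\nu=\zeta_0^\top$ and $\alpha=\beta=2h-1$. We obtain an analytic family with common $p$ and $d_H(Q_\delta^\eps,Q_\delta)^2\le C\eps^2\delta^{4h}$. By Duhamel's formula and the symmetry of $M$,
\[
\partial_\eps\mathcal V(P^\eps)\big|_{\eps=0}
=\frac1{h+1}\int_0^1\!\int_0^t\chi(s)g(s)g(t-s)\,\dd s\,\dd t
=\frac1{h+1}\int_0^1\chi(s)^2\,\dd s>0 .
\]
The lower bound now follows from Lemma~\ref{lem:lecam}, with $\eps$ chosen as in the proof of Theorem~\ref{th:exact}. The upper bound follows from Theorem~\ref{th:analytic}, because $0\le\mathcal V\le1$ and $\Prob(Y(0)=2)$ is constant on the family.
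\end{proof}

\begin{remark}[The exponent is stable]
In every model with these two classes and two events, both indices of class $2$ are at least $2h-1$. To see this, let $\lambda=e_*M_a$ and $\mathsf Dr=rM_0-r'$. By the Leibniz rule and $r_{(2;0)}=-r_{(1;a)}$, the vectors of the words that end in class $2$ and have weight below $2h-1$ lie in the span of the $h$ vectors $pI_2,\lambda,\dots,\mathsf D^{h-2}\lambda$. The future index is treated in the same way. As spanning is an open condition, Theorem~\ref{th:exact} applies with $\kappa=4h$ to all age-dependent models in a neighbourhood of the example.
\end{remark}

\begin{remark}[Medical bills]
Suppose instead that the only hidden class is the active state of a health policy. Let a bill $a$ leave the micro state unchanged and arrive at rates $\lambda_z(t)$ that are distinct at every age, and let all micro states have positive probability at every age. The words $a^j$, $0\le j\le h$, then give Vandermonde systems. Both indices are at most $h$, and Theorem~\ref{th:upper} applies with $\kappa=2h+2$. For large $h$, this is about half of the exponent in the disability model.
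\end{remark}

\begin{remark}[Smoothness alone does not identify the lifetime law]\label{rem:counter}
Take one class with two initially equally likely micro states, in which bills arrive at rates $1\pm\phi(t)$. Here $\phi$ is smooth, takes values in $[0,1/2]$, and vanishes exactly on $[1/3,2/3]$. Let the states switch in both directions at rate $\theta\chi(t)$, where $\theta\in[0,1]$ and $\chi\ge0$ is smooth, nonzero and supported in $[1/3,2/3]$.

On the middle third, bills form a unit Poisson process independent of $Z$. On each outer third, $Z$ is constant and uniformly distributed. A window of length $\delta<1/3$ meets at most one outer third, so $Q_\delta$ does not depend on $\theta$. However, the numbers of bills in the two outer thirds have covariance
\[
\exp\Big(-2\theta\int_0^1\chi(t)\,\dd t\Big)\int_0^{1/3}\phi(t)\,\dd t\int_{2/3}^1\phi(t)\,\dd t .
\]
The variance of lifetime costs therefore cannot be estimated consistently. Assumptions~\ref{ass:rank} and~\ref{ass:analytic} cannot both be dropped.
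\end{remark}

\appendix

\section{Auxiliary results}

The lower bounds use Le Cam's two-point method in the following form, see \citet[Chapter~2]{Tsybakov2009}.

\begin{lemma}[Two-point bound]\label{lem:lecam}
Let $Q,Q'$ be probability measures with $n\,d_H(Q,Q')^2\le1/4$, and let $\psi,\psi'\in\R$. Every estimator $\widehat\psi$ based on $n$ independent observations satisfies
\[
\max\big\{\E_Q[(\widehat\psi-\psi)^2],\ \E_{Q'}[(\widehat\psi-\psi')^2]\big\}\ge(\psi-\psi')^2/16 .
\]
\end{lemma}

The last lemma is a Hilbert space version of the Bautin ideal argument. It rests on R\"uckert's theorem that the ring of germs of holomorphic functions at a point of $\mathbb C^l$ is Noetherian, see \citet[Chapter~II]{GR1965}.

\begin{lemma}[Normalised values of analytic maps]\label{lem:noether}
Let $F$ map an open subset of $\mathbb C^l$ into a Hilbert space $\Hil$, with $\langle F(\cdot),g\rangle$ holomorphic for every $g\in\Hil$. Let $z_i\to z$ within this open set, with $F(z_i)\ne0$. Then $F(z_i)/\|F(z_i)\|$ does not converge weakly to zero.
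\end{lemma}
\begin{proof}
The germs at $z$ of the functions $\langle F(\cdot),g\rangle$ generate an ideal. By R\"uckert's theorem, finitely many of them suffice, say those of $g_1,\dots,g_k$. Put $\gamma_i=\sum_{j\le k}|\langle F(z_i),g_j\rangle|$. For each $g$, there is then a constant $C_g$ with $|\langle F(z_i),g\rangle|\le C_g\gamma_i$ for all large $i$. Hence the sequence
\[
\frac{F(z_i)}{\gamma_i+\|F(z_i)\|/i}
\]
is weakly bounded. By the uniform boundedness principle, its norms are at most some $C$. For $i\ge2C$, this gives $\gamma_i/\|F(z_i)\|\ge1/(2C)$, which excludes weak convergence to zero.
\end{proof}

\end{document}
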